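# Escrow-Aggregate: Near-Linear Secure Aggregation against Adaptive Collusion and Adaptive Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server add the models of $N$ users without learning anything else about them. Turbo-Aggregate and its successors avoid a quadratic overhead by assuming that the colluding users are fixed before the protocol makes its random choices. We remove this assumption for networks in which traffic between honest users is not observed. For any constants $p+\tau<1$ and models of dimension $d$, our protocol has overhead $O(N(d+\log N))$, tolerates $pN$ dropouts, and is information-theoretically private against the server and $\tau N$ users corrupted during or after the execution. It needs no trusted setup, erasures or computational assumption. We prove that every adaptively private protocol needs $\Omega(N\log N)$ messages, and $\Omega(N^2)$ if traffic is observed. A generalized protocol with overhead $Nd\log^{O(1)}N$ always delivers the aggregate, even when the adversary uses everything it has learned to choose the dropouts.

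## I. Introduction

In federated learning, a server repeatedly adds models trained on the devices of $N$ users. A secure aggregation protocol reveals only the sum, even though some users drop out and others collude with the server. The protocol of Bonawitz et al. [2] does so at a cost quadratic in $N$.

So, Güler and Avestimehr [1] lowered this cost with Turbo-Aggregate. Their main theorem tolerates random dropouts at any rate below $1/2$ and any fraction of colluders below $1/2$. Its overhead is $O(N\log N)$ for a fixed model dimension $d$, and its communication is $O(Nd\log N)$ in general.

The saving depends on the colluders being chosen before the users are split into random groups. A server that first sees the groups needs to corrupt only $O(\log N)$ users to read the model of a chosen victim. Later sparse protocols [3]–[6] likewise fix the colluders in advance, while protocols that withstand every set of $\Theta(N)$ colluders [2], [7], [8] connect $\Theta(N^2)$ pairs of users. Against an adversary that chooses its targets, the quadratic barrier has therefore remained.

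We present a protocol, Escrow-Aggregate, with four properties.

1. It reveals only the aggregate to the server and $\tau N$ *adaptively* chosen users, and it tolerates $pN$ dropouts, whenever $p+\tau<1$.
2. Its overhead is $O(N(d+\log N))$. For $d\ge\log N$, this is a constant times the cost of uploading the models unprotected.
3. The term $N\log N$ cannot be reduced by any adaptively private protocol.
4. For a polylogarithmic factor more, it delivers the aggregate with probability one when the *dropouts* are adaptive too.

The protocol has three components. First, every user acts as a *sender* and as a *relay*, and each sender hides its model with short pads given to secretly chosen relays. Second, each relay places its pads in *escrow* with a public committee. The adversary can read any particular escrow, but it cannot read most of them, and it does not know which ones protect a given sender. Third, in the generalized protocol, the escrows pass through layers of expander codes. After that, no set of $pN$ dropouts can destroy any accepted escrow.

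Two network assumptions matter. Users communicate over direct links, as in the decentralized architecture of [1], and we assume that the adversary does not see which honest users talk to each other. Our converse shows that this is necessary. Also, as in [1], a user's transmission in a round succeeds or fails as a whole.

## II. Related Work

Sparse masking graphs were studied by Bell et al. [3] (SecAgg+) and Choi et al. [4]. SHARD [5] uses small public groups, and Flamingo [6] uses a committee of decryptors. None of these analyses allows the colluders to depend on the graph or the groups. LightSecAgg [7] and SwiftAgg+ [8] are perfectly private against every small enough set, and have constant overhead per model symbol once $d=\Omega(N)$. Capacity results such as [9], [10] also concern the cost per symbol of long models. For perfect privacy against a constant fraction of the users, a quadratic number of messages is necessary [11].

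The closest work on adaptive security is the hidden graph model of Chandran et al. [12], from which we take the idea of keeping a sparse random graph secret. They compute general functions against active faults with polylogarithmically many partners per party. They assume an honest majority, a key setup, computational hardness, secure erasures and atomic multisend. The last two assumptions are examined in [13], and related protocols with setup appear in [14]. We treat only sums and honest-but-curious parties, and of these assumptions we keep only atomic transmission. To our knowledge, no earlier protocol for our setting has near-linear total cost.

Our tools are classical. They are cancelling masks [15], random committees [16], ramp secret sharing [17], resharing of shares [18], and expander codes [19], [20]. The privacy proof uses a probability-ratio argument in the style of Patarin [21], and a passage from perfect static privacy to adaptive privacy in the spirit of [22]. That a visible sparse graph lets an adaptive adversary isolate a party is a known observation [14], which the second part of Theorem 2 makes quantitative.

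## III. System Model

### A. Basic Model

User $i\in[N]$ holds a model $\mathbf x_i\in\mathbb F_q^d$. We assume $q\ge N$, so that a user index fits in one field element, or *symbol*. Models over a smaller field can be packed into an extension field. Logarithms are natural unless a base is shown. The users and the server have independent private coins and communicate in synchronous rounds over private links.

All parties follow the protocol. An unbounded adversary sees everything the server sees. At any time, even after the end, it may corrupt a user, up to $\tau N$ users in total. It then learns that user's model, its coins, and all past and future messages addressed to it. Corrupted users are called *colluders*. The adversary sees nothing of the messages between two other users. In the alternative model of *visible traffic*, it sees who sends to whom.

In each round, the remaining users generate their messages, and the adversary may then declare some of these users *dropped*, up to $pN$ in total. All messages of a newly dropped user in that round are late. Their recipients ignore them but still remember them, so this covers delayed users too. A dropped user sends nothing afterwards. Dropouts are *oblivious* if their schedule is arbitrary but independent of the protocol's coins.

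### B. Key Parameters

1. *Robustness guarantee.* The server must output a set $S$ containing every user who never drops, together with $\sum_{i\in S}\mathbf x_i$.

2. *Privacy guarantee.* A simulator interacts with the adversary. It is told $\mathbf x_i$ when user $i$ is corrupted. It may also ask once for $\sum_{i\in S}\mathbf x_i$, where $S$ contains all users not yet dropped. The protocol is *$\delta$-private* if there is a simulator such that, for every adversary and all models, the simulated and real views are within total variation distance $\delta$.

3. *Aggregation overhead.* Following [1], we count communication over the whole network and let users compute in parallel. The overhead $C$ is the number of symbols sent, plus the server's operations, plus the operations of the busiest user in each round.

### C. State of the Art

The table assumes constant $p$ and $\tau$ and counts a cryptographic key as one symbol. Its dropout column refers to robustness.

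| Protocol | Communication | Colluders | Dropouts | Privacy |
|---|---|---|---|---|
| SecAgg [2] | $O(Nd+N^2)$ | any set | any set | computational |
| LightSecAgg [7], SwiftAgg+ [8] | $O(Nd+N^2)$ | any set | any set | perfect |
| Turbo-Aggregate [1] | $O(Nd\log N)$ | fixed in advance | random | statistical |
| SecAgg+ [3] | $O(N(d+\log N))$ | fixed in advance | oblivious | computational |
| Theorem 1 | $O(N(d+\log N))$ | adaptive | oblivious | statistical |
| Theorem 3 | $Nd\log^{O(1)}N$ | adaptive | adaptive | statistical |

The adaptive privacy in the last two rows requires unobserved traffic.

## IV. The Escrow-Aggregate Protocol

Fix an error exponent $c\ge1$, and set
$$\gamma=1-p-\tau,\quad \epsilon=\frac{\gamma}{4},\quad m=\lceil\log N\rceil,\quad b=\Big\lceil \frac dm\Big\rceil,\quad k=\frac{32(c+5)m}{\gamma}.$$
We pad each model with zeros and view it as an $m\times b$ matrix. In every round, each user sends the server a one-symbol heartbeat, so the server knows who has dropped.

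### A. Masking over hidden links

Sender $i$ creates a *link* to each relay $j\in[N]$ independently with probability $k/N$. For each link it draws a uniform *point* $\alpha_{ij}\in\mathbb F_q$ and a uniform *pad* $\mathbf r_{ij}\in\mathbb F_q^{1\times b}$. The link's mask is
$$\mathbf M_{ij}=\mathbf g(\alpha_{ij})\,\mathbf r_{ij},\qquad \mathbf g(\alpha)=(1,\alpha,\dots,\alpha^{m-1})^{\mathsf T}.$$
We put $\mathbf M_{ij}=0$ when there is no link. Each link costs only $O(b)$ symbols.

The *record* of relay $j$ lists $(i,\alpha_{ij},\mathbf r_{ij})$ for the links it received on time, keeping at most $2k$ of them. It is padded to a fixed length $\ell=O(kb)=O(d+\log N)$.

### B. Escrow for dropped relays

Let $\theta<\theta'\le n<q$. A *$(\theta,\theta',n)$ ramp sharing* cuts a vector into $\theta'-\theta$ equal blocks. These are the lowest coefficients of a polynomial of degree less than $\theta'$, whose other $\theta$ coefficients are uniform. The shares are its values at $n$ distinct nonzero points. The sharing is linear, any $\theta$ shares are uniform, and any $\theta'$ shares determine the vector. The case $\theta'=\theta+1$ is Shamir sharing.

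A *committee* has $n$ *seats*, each held by a user. Put
$$\theta_0=\lfloor(\tau+\epsilon)n\rfloor,\qquad \theta_1=\lceil(1-p-\epsilon)n\rceil,$$
so that $\theta_1-\theta_0\ge\gamma n/2$. A committee is *captured* if colluders hold more than $\theta_0$ of its seats.

In the *basic escrow*, $n=\lceil(c+2)\log N/(2\epsilon^2)\rceil$. The server assigns a committee to each relay, filling all seats independently and uniformly. The relay deposits a $(\theta_0,\theta_1,n)$ ramp sharing of its record with this committee, and is *accepted* if the deposit is on time. To retrieve a record, the server asks the seats for their shares.

### C. Final aggregation and the overall protocol

**Algorithm 1 (Escrow-Aggregate).**

1. *Link.* Each sender $i$ sends $(\alpha_{ij},\mathbf r_{ij})$ along each of its links.
2. *Deposit.* Each relay deposits its record. The server notifies the accepted relays.
3. *Acknowledge.* Each accepted relay acknowledges the senders in its record. Let $\mathcal A$ be the set of accepted relays that survive this round.
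4. *Upload.* Each sender $i$ sends the server $\mathbf y_i=\mathbf x_i+\sum_j\mathbf M_{ij}$, summed over the relays that acknowledged it on time. In the same round it sends "commit" to those relays. Let $S$ be the set of users that survive this round.
5. *Unmask.* Each $j\in\mathcal A$ sends the server $\mathbf w_j=\sum_i\mathbf M_{ij}$, summed over the senders that committed to it on time.
6. *Retrieve.* For each $j\in\mathcal A$ whose $\mathbf w_j$ is missing, the server retrieves the record and computes $\mathbf w_j$ from the record and $S$.

The server outputs $S$ and
$$\sum_{i\in S}\mathbf y_i-\sum_{j\in\mathcal A}\mathbf w_j. \tag{1}$$

These steps take a constant number of rounds. To save a logarithmic factor in its own work, the server outsources the arithmetic of Step 6 as two *jobs* per retrieved relay. The first job decodes the record from its shares. The server then deletes the links whose senders are outside $S$, and the second job adds the remaining masks. Unfinished jobs are sent, in parallel, to fresh uniformly random users, for at most $\lceil(c+3)\log N/(1-p)\rceil$ attempts each.

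## V. Theoretical Guarantees of Escrow-Aggregate

**Theorem 1.** *Fix $p\ge0$ and $\tau>0$ with $p+\tau<1$, and fix $c\ge1$. For all sufficiently large $N$, all $d\ge1$ and all $q\ge N$, Escrow-Aggregate has the following properties.*

1. *It is robust against $pN$ oblivious dropouts with probability at least $1-N^{-c}$.*
2. *It is $N^{-c}$-private against an adversary that adaptively chooses $\tau N$ colluders and $pN$ dropouts.*
3. *Under oblivious dropouts, its overhead is $C=O(N(d+\log N))$ with probability at least $1-N^{-c}$.*

**Remark 1.** For $q\ge N$, this contains Theorem 1 of [1]. Independent dropouts at a fixed rate below $p$ are oblivious, and number at most $pN$ with probability tending to one. Moreover, if the colluders and dropouts are independent of the protocol's coins, as in [1], then part 2 also holds with visible traffic. This covers the architecture in which the private links run through the server. The protocol takes $O(\log N)$ rounds including the jobs, and needs no public randomness.

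*Proof.* Appendix A proves Theorem 1 and the claim about visible traffic. ∎

The converse in [1] concerns the group size of that particular protocol. The next theorem applies to all protocols, with any number of rounds and with public randomness allowed.

**Theorem 2 (Converse).** *Fix $0<\tau<1$ and let $q\ge N$. Consider protocols that, without dropouts, are correct with probability $1-o(1)$ and $o(1)$-private against $\tau N$ adaptive corruptions. For uniformly random models, the expected number of pairs of users that communicate is at least*

1. *$(1-o(1))\,\dfrac{N\log N}{2\log(1/\tau)}$;*
2. *$(1-o(1))\,\tau N^2/2$ if traffic is visible.*

*Proof.* See Appendix B. ∎

For $d=O(\log N)$, the optimal overhead of adaptively private aggregation is therefore $\Theta(N\log N)$.

### A. Generalized Escrow-Aggregate

An adversary that chooses the dropouts can remove a relay together with its committee. Privacy survives this, but the aggregate is lost. The generalized protocol runs Algorithm 1 with the following *layered escrow*, and the server does its own decoding.

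*Layout.* Set
$$R=\lceil\log_2N\rceil,\quad a=32R,\quad s=32R^2,\quad L=\lceil N/s\rceil,\quad n=\lceil4s(s+1)/\epsilon^2\rceil.$$
For every $s\ge3$ and every $L$, there is an $s$-regular bipartite multigraph with $L$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{s-1}$ [23]. Fix one, and call its edges *positions*. A position $e$ has a left end $\mathrm{tail}(e)\in[L]$ and a right end $\mathrm{head}(e)\in[L]$. Number the $Ls\le2N$ positions so that relay $j$ has position $j$.

Each position has a committee of $n$ seats, taken from a fixed family satisfying Lemma 1 of Appendix A. A random family will do, except with probability $2^{-N}$. A committee is *dead* if at most $\theta_0$ of its seats are held by users who have not dropped. Shamir sharing below means $(\theta_0,\theta_0+1,n)$ sharing.

For a set $A$ of positions and a set $F\subseteq[L]$, let
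$$\Phi(A)=\{v:\text{more than $a$ positions in $A$ have tail }v\},\qquad \Gamma(F)=\Phi(\mathrm{head}^{-1}(F)).$$
Starting from $F_{R+1}(A)=\varnothing$, define
$$F_t(A)=\Phi(A)\cup\Gamma(F_{t+1}(A)),\qquad K_t(A)=A\cup\mathrm{head}^{-1}(F_{t+1}(A)) \tag{2}$$
for $t=R,\dots,0$. Informally, $K_t(A)$ is the part of layer $t$ that we give up when the committees in $A$ are bad.

*Deposit.* Committee $e$ will hold a Shamir sharing of a value $\mathbf z_{t,e}$ for each layer $t=0,\dots,R$. In round $0$, relay $j$ shares its record $\mathbf z_{0,j}$ with committee $j$. Late deposits and unused positions are given all-zero shares.

In round $t\in[R]$, each seat of committee $e$ does the following with fresh coins, where $v=\mathrm{head}(e)$.

1. It forms a vector with one block for each position with head $v$. Block $e$ is its share of $\mathbf z_{t-1,e}$, and the other blocks are zero.
2. It computes a $(2a,s-3a,s)$ ramp sharing of this vector. This gives one *piece* for each position $e'$ with tail $v$.
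3. It Shamir-shares each piece with the corresponding committee $e'$.

Committee $e$ is *present* in round $t$ if more than $\theta_0$ of its seats are on time. For each present $e$, a receiving seat combines the messages of the first $\theta_0+1$ timely seats, using the Lagrange weights that would reconstruct $\mathbf z_{t-1,e}$ from their shares. It then adds the results over $e$.

All receivers use the same weights. By linearity, committee $e'$ now holds a Shamir sharing of a value $\mathbf z_{t,e'}$. The $s$ values with tail $v$ form a ramp sharing of $(\mathbf z_{t-1,e})_{\mathrm{head}(e)=v}$, with zeros in place of absent committees.

Let $B_0$ be the set of committees that are dead after round $R$. The server accepts relay $j$ if its deposit was on time and $j\notin K_0(B_0)$.

*Retrieval.* Let $Q_0$ be the set of relays to be retrieved. For $t=0,\dots,R$, the server asks each committee $e\in Q_t$ for its shares of $\mathbf z_{t,e}$. It learns this value unless $e$ belongs to the set $D_t$ of asked committees with at most $\theta_0$ timely replies. It then sets
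$$Q_{t+1}=\{e:\mathrm{tail}(e)\in\mathrm{head}(D_t)\}.$$
Finally, it works back through $t=R,\dots,1$. For each $v\in\mathrm{head}(D_{t-1})$, it decodes the ramp sharing if it knows at least $s-3a$ of the values $\mathbf z_{t,e}$ with tail $v$. This yields $\mathbf z_{t-1,e}$ for every $e\notin B_0$ with head $v$.

**Theorem 3.** *Under the hypotheses of Theorem 1, let the adversary choose both the $\tau N$ colluders and the $pN$ dropouts adaptively. Generalized Escrow-Aggregate is robust with probability one, is $N^{-c}$-private, and ends in $O(\log N)$ rounds. With probability at least $1-N^{-c}$, its overhead is at most $Nd\log^{O(1)}N$.*

*Proof.* See Appendix C. ∎

## VI. Conclusion

Secure aggregation against adaptive collusion is possible with overhead $O(N(d+\log N))$, and both the term $N\log N$ and the secrecy of the traffic are necessary. Adaptive dropouts cost at most a further polylogarithmic factor. These results are asymptotic. We have not optimized the constants or implemented the protocols.

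Three questions remain. The first is whether Theorem 3 holds with the overhead of Theorem 1. The second is whether near-linear overhead is possible when a user can fail after delivering only some of its messages in a round. The third is whether our guarantees extend to parties that deviate from the protocol.

## Appendix

### A. Proof of Theorem 1

Throughout, $N$ is large in terms of $p,\tau,c$. We begin with one lemma on the committees and one on the links.

**Lemma 1.** *Fill the seats of at most $2N$ committees of size $n$ independently and uniformly. With probability at least $1-2^{-N}$, for every set $U$ of users, fewer than $2N/(\epsilon^2n)$ committees have more than $(|U|/N+\epsilon)n$ seats in $U$.*

*Proof.* For a fixed $U$, each committee exceeds the bound with probability at most $e^{-2\epsilon^2n}$, by Hoeffding's inequality. A fixed collection of at least $2N/(\epsilon^2n)$ committees all do so with probability at most $e^{-4N}$. There are at most $8^N$ choices of $U$ and the collection, and $8e^{-4}<1/2$. ∎

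Call the links together with their points the *pattern*. For nonempty sets $I$ of senders and $J$ of relays, consider the linear map from the pads on $I\times J$ to the sums
$$\mathbf u_i=\sum_{j\in J}\mathbf M_{ij}\quad(i\in I),\qquad \mathbf u'_j=\sum_{i\in I}\mathbf M_{ij}\quad(j\in J).$$
The pair $(I,J)$ is *spanning* if the image is the whole subspace $\sum_i\mathbf u_i=\sum_j\mathbf u'_j$. This depends only on the pattern on $I\times J$. For a spanning pair, the sums are uniform on that subspace, and the vectors $\mathbf g(\alpha_{ij})$ at any one sender or relay span $\mathbb F_q^m$.

**Lemma 2.** *A fixed pair with $|I|,|J|\ge\gamma N/2$ is spanning except with probability $\delta_0=N^{-c-3}$.*

*Proof.* The map acts on each column separately, so we may take $b=1$. Let $V$ be the disjoint union of $I$ and $J$. For $\phi:V\to\mathbb F_q^m$, the functional $\sum_i\phi_i\cdot\mathbf u_i-\sum_j\phi_j\cdot\mathbf u'_j$ vanishes on the image exactly when
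$$(\phi_i-\phi_j)\cdot\mathbf g(\alpha_{ij})=0\quad\text{for every link in }I\times J. \tag{3}$$
We must show that only constant $\phi$ satisfy (3).

Let $A\subseteq V$ with $1\le|A|\le|V|/2$, and suppose that $A$ contains fractions $f$ of $I$ and $f'$ of $J$. It separates $|I||J|\big(f(1-f')+f'(1-f)\big)$ sender–relay pairs. If $f,f'\le1/2$, this is at least $|A|\min(|I|,|J|)/2$. Otherwise exactly one of $f,f'$ exceeds $1/2$, and the count is at least $|I||J|/2$. This gives the same bound, since $|A|\le\max(|I|,|J|)$.

Put $\kappa=\gamma k/8=4(c+5)m$. The number of links leaving $A$ is binomial with mean at least $2\kappa|A|$. By the Chernoff bound, it is below $\kappa|A|$ with probability at most $e^{-\kappa|A|/4}\le N^{-(c+5)|A|}$. Hence, except with probability $\sum_{r\ge1}(2N^{-c-4})^r$, every such $A$ has at least $\kappa|A|$ links leaving it. Fix links with this property.

Given a nonconstant $\phi$, subtract a constant so that it vanishes on a largest level set. Let $r\ge1$ be the number of its nonzero entries. Every other level set has size at most $|V|/2$, so at least $\kappa r/2$ links have $\phi_i\ne\phi_j$. On each of them, (3) requires $\alpha_{ij}$ to be a root of a nonzero polynomial of degree less than $m$. These events are independent, and each has probability at most $m/q\le q^{-1/2}$.

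There are at most $(2Nq^m)^r$ choices of $\phi$ for each $r$. So a nonconstant solution exists with probability at most
$$\sum_{r\ge1}\big(2Nq^{m-\kappa/4}\big)^r\le\sum_{r\ge1}(2N^{-c-4})^r.$$
The two failure probabilities total at most $8N^{-c-4}\le\delta_0$. ∎

**(Robustness guarantee)** A mask $\mathbf M_{ij}$ occurs in the first sum of (1) exactly when $i\in S$, $j\in\mathcal A$, and $i$ is in the record of $j$. The same condition governs the second sum. Thus (1) equals $\sum_{i\in S}\mathbf x_i$ whenever retrieval succeeds.

Oblivious dropouts are independent of the committees. By Hoeffding's inequality, a given committee has fewer than $\theta_1$ surviving seats with probability at most $e^{-2\epsilon^2n}\le N^{-c-2}$. Each attempt at a job reaches a user who never drops with probability at least $1-p$, so a given job fails with probability at most $N^{-c-3}$. A union bound over $N$ committees and $2N$ jobs proves part 1.

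**(Privacy guarantee)** We first study a game without the escrow. All links, points and pads are drawn as in Step 1. A player makes the following requests adaptively.

- *Open sender $i$*, for at most $\tau N$ senders. The player gets $\mathbf x_i$ and all links at $i$, with their points and pads.
- *Open relay $j$*, for at most $(1-\gamma/2)N$ relays. The player gets all links at $j$, with their points and pads.
- *Request Y*, exactly once. The player gets, for all $i$,
$$\mathbf Y_i=\mathbf x_i+\sum_{j\in[N]}\mathbf M_{ij}. \tag{4}$$
- *Request W*, exactly once and after Y. The player names a set $S$ with $|S|\ge(1-p)N$ and gets, for all $j$,
$$\mathbf W_j=\sum_{i\in S}\mathbf M_{ij}. \tag{5}$$

Openings may come before, between and after Y and W.

**Lemma 3.** *A simulator that learns only the models of opened senders, and $\sum_{i\in S}\mathbf x_i$ at request W, can produce the game's transcript within distance $(2N+2)\delta_0$.*

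*Proof.* We may assume that the player is deterministic. Let $I$ and $J$ be the currently unopened senders and relays. Then $|I|\ge\gamma N$ and $|J|\ge\gamma N/2$, and $|I\cap S|\ge\gamma N$ once $S$ is named. The simulator acts as follows.

- At each opening, it draws the pattern on the newly revealed pairs from its true distribution.
- It draws the new pads uniformly, subject to (4) if it is opening sender $i$ after Y, and subject to (5) if it is opening relay $j$ after W. In these two cases, it aborts unless the new vectors $\mathbf g(\alpha_{ij})$ occurring in the equation span $\mathbb F_q^m$.
- At Y, it computes $\mathbf Y_i$ for opened senders and draws the others uniformly.
- At W, it computes $\mathbf W_j$ for opened relays and draws the others uniformly subject to
$$\sum_j\mathbf W_j=\sum_{i\in S}\mathbf Y_i-\sum_{i\in S}\mathbf x_i. \tag{6}$$

By Lemma 2, applied to the current pair $(I,J)$ or $(I\cap S,J)$, each opening aborts with probability at most $\delta_0$. So the total abort probability is at most $2N\delta_0$.

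Let $\xi$ be a complete transcript that the simulator can produce without aborting. From now on, $I$ and $J$ are its final unopened sets. Let $E$ be the number of links it reveals. Let $\pi(\xi)$ be the probability that a random pattern agrees with $\xi$ outside $I\times J$. Then
$$P_{\rm sim}(\xi)=\pi(\xi)\,q^{-bE}\,q^{-mb(|I|+|J|-1)}. \tag{7}$$
Indeed, each pad contributes $q^{-b}$, and each freely drawn $\mathbf Y_i$ or $\mathbf W_j$ contributes $q^{-mb}$. Each constrained opening imposes $mb$ independent equations on the new pads. It therefore returns a factor $q^{mb}$ while removing one element of $I$ or $J$.

In the real game, $\xi$ occurs exactly when the random choices give the recorded answers to the recorded requests. The pattern agrees outside $I\times J$ with probability $\pi(\xi)$, and the revealed pads then agree with probability $q^{-bE}$. In that case the values $\mathbf Y_i$ and $\mathbf W_j$ of opened parties agree too, because the simulator enforced (4) and (5) for them.

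It remains for the hidden sums
$$\sum_{j\in J}\mathbf M_{ij}\quad(i\in I),\qquad \sum_{i\in I\cap S}\mathbf M_{ij}\quad(j\in J)$$
to take values prescribed by $\xi$. By (6), the prescribed values over $I\cap S$ have the same total as those over $J$.

The pattern on the fixed set $I\times J$ is independent of the events above. With probability at least $1-2\delta_0$, both $(I,J)$ and $(I\cap S,J)$ are spanning. The hidden sums for $i\in I\setminus S$ then use separate pads and are independent and uniform. The others are uniform subject to having equal totals. So all prescribed values are taken with probability $q^{-mb(|I|+|J|-1)}$.

Comparing with (7) gives $P_{\rm real}(\xi)\ge(1-2\delta_0)P_{\rm sim}(\xi)$. Summing over $\xi$ and adding the abort probability proves the lemma. ∎

We next state what is needed from the escrow. Fix the committees. A *history* $h$ consists of the current time and the corruptions and dropouts so far. In both of our escrows, the history determines who sends to whom, the message lengths, and which relays are accepted or retrieved.

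Call such an escrow *confining* if there are sets $X(h)\subseteq[N]$, growing with the history, with two properties.

- **(E1)** $X(h)$ contains all colluders, all dropped users and, once acceptance is decided, all unaccepted relays. Also $|X(h)|\le(1-\gamma/2)N$.
- **(E2)** If $h$ is fixed in advance, the distribution of the escrow messages and coins seen by the adversary depends only on the records of the relays in $X(h)$.

**Lemma 4.** *With a confining escrow, Algorithm 1 is $\big((2N+2)\delta_0+Ne^{-k/3}\big)$-private.*

*Proof.* Except with probability $Ne^{-k/3}$, no relay has more than $2k$ links, so no record is truncated. We describe a player that reproduces the adversary's view exactly on this event. Composing it with the simulator of Lemma 3 then proves the lemma.

The player opens sender $i$ when user $i$ is corrupted, and opens relay $j$ when $j$ enters $X(h)$. By (E1), it respects the limits of the game. It requests Y at the start of Step 4 and W at the start of Step 5.

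The link messages, acknowledgments and commits seen by a colluder are determined by its links and the history. Every upload, timely or late, equals
$$\mathbf y_i=\mathbf Y_i-\sum_{j\notin\mathcal A}\mathbf M_{ij},$$
and all relays outside $\mathcal A$ are already open by (E1). Every unmasking message equals $\mathbf W_j$. The jobs and their answers are functions of the server's view and coins, so they add nothing.

It remains to produce the escrow observations. Fix the adversary's coins, the models, the pattern and the pads. A prefix of the view determines a history $h$. The probability of the prefix is the probability that the escrow, run with $h$ fixed in advance, yields the recorded observations. By (E2), this can be computed from the records in $X(h)$, which the player knows. The conditional distribution of the next escrow observation is a ratio of two such probabilities, so the player can sample it exactly. ∎

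For the basic escrow, assume that the committees satisfy Lemma 1. Let $X(h)$ consist of the colluders, the dropped users, and the relays whose committees are captured. Then
$$|X(h)|\le(\tau+p)N+\frac{2N}{\epsilon^2n}\le(1-\gamma/2)N,$$
which gives (E1). A relay outside $X(h)$ is not a colluder and has not been retrieved. The adversary sees at most $\theta_0$ of its shares, and these are uniform. This gives (E2). Part 2 follows, because
$$(2N+2)\delta_0+Ne^{-k/3}+2^{-N}\le N^{-c}.$$

For Remark 1, suppose that the colluders and dropouts are fixed in advance. The final sets $I,J,S$ are then independent of the pattern, so $(I,J)$ and $(I\cap S,J)$ are spanning except with probability $2\delta_0$. Given any such pattern, the pads outside $I\times J$ are uniform. The values $(\mathbf Y_i)_{i\in I}$ and $(\mathbf W_j)_{j\in J}$ are then uniform subject to (6). The simulator can therefore draw the whole pattern first and disclose it. The pattern, the history and the server's coins determine all traffic.

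**(Aggregation overhead)** By Chernoff bounds, each of the following fails with probability $O(N^{-c-1})$.

- Every user has at most $2k$ links in each role and holds at most $2n$ seats.
- The jobs take at most $\lceil4N/(1-p)\rceil$ attempts in total.
- No user receives more than $O(\log N)$ jobs in any round.

The links cost $O(Nkb)$ symbols, and the uploads and unmasking messages cost $O(Nmb)$. A deposit or a retrieval costs $O(n\lceil2\ell/(\gamma n)\rceil)=O(\ell)$ symbols, as does an attempt at a job. Heartbeats cost $O(N\log N)$. The total communication is $O(N(d+\log N))$.

The server only samples indices, forwards data, checks membership in $S$ and adds, so its work has the same order. A user performs $\ell\log^{O(1)}N$ operations in each of $O(\log N)$ rounds, which is $o(N\ell)$ altogether. This proves part 3. ∎

### B. Proof of Theorem 2

Let the models be independent and uniform, and let $\delta=o(1)$ bound both the correctness and the privacy error. Let $G$ be the graph of pairs of users that communicate, and $|G|$ its number of edges. Let $\Pi_v$ consist of the public randomness and all messages sent or received by user $v$, each with its round and partner.

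**Lemma 5.** *For each user $v$, there is a function $\psi_v$ with $\mathbb P[\psi_v(\Pi_v)=\mathbf x_v]\ge1-\delta$.*

*Proof.* Fix the public randomness. The event $\Pi_v=\pi$ is the intersection of a condition on the model and coins of $v$ with a condition on those of all other parties. These two collections are therefore independent given $\Pi_v$.

The server's output minus $\sum_{i\ne v}\mathbf x_i$ is a function of $\Pi_v$ and the second collection. It is thus a randomized guess of $\mathbf x_v$ from $\Pi_v$, and it is right with probability at least $1-\delta$. The most likely value given $\Pi_v$ does at least as well. ∎

Our adversaries act after the execution ends. They guess the model of an uncorrupted user $v$ by applying $\psi_v$ to the part of $\Pi_v$ that they have seen. The guess is right if $\psi_v(\Pi_v)=\mathbf x_v$ and all neighbors of $v$ in $G$ are colluders.

In a simulation, at least two users remain uncorrupted. Each uncorrupted model is therefore uniform given everything the simulator was told, and each guess is right with probability $q^{-d}\le1/N$.

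*Part 1.* Suppose that $\mathbb E|G|\le\rho N\log N/(2\log(1/\tau))$ for some $0<\rho<1$ and infinitely many $N$. Choose $\eta>0$ and $0<\tau'<\tau$ such that
$$\Delta=\frac{(1+\eta)^2\rho\log N}{\log(1/\tau)}\quad\text{satisfies}\quad(\tau')^{\Delta}\ge N^{\eta-1}.$$
By Markov's inequality, the average degree of $G$ is at most $\Delta/(1+\eta)$ with probability at least $\eta/(1+\eta)$. In that case, at least $\eta N/(1+\eta)$ users have degree at most $\Delta$. Also, except with probability $\sqrt\delta$, at most $\sqrt\delta N$ users have $\psi_v(\Pi_v)\ne\mathbf x_v$.

So, with probability bounded away from zero, $|G|=O(N\log N)$ and there is a set $V_0$ of $\Omega(N)$ users with degree at most $\Delta$ and $\psi_v(\Pi_v)=\mathbf x_v$. Fix such an execution.

The adversary first corrupts a set $T_1$ containing each user independently with probability $\tau'$. It then corrupts the set $T_2$ of users with at least $\log^2N$ neighbors in $T_1$. It stops if its budget runs out. This has probability $o(1)$, since $|T_2|\le2|G|/\log^2N=o(N)$.

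Call a user *heavy* if its degree is at least $\log^3N$. By the Chernoff bound, $T_2$ contains every heavy user with probability $1-o(1)$. It contains no user of $V_0$, because $\Delta<\log^2N$.

For $v\in V_0$, let $H_v$ consist of $v$ and its neighbors that are not heavy. Each $H_v$ meets at most $(\Delta+1)(\log^3N+1)$ of the others. We can therefore choose $\Omega(N/\log^4N)$ of these sets that are pairwise disjoint. For the chosen sets, the events
$$H_v\cap T_1=H_v\setminus\{v\}$$
are independent, and each has probability at least $(1-\tau')N^{\eta-1}$. With probability $1-o(1)$, at least $\log N$ of them occur. Each yields a right guess, provided that the heavy users are corrupted.

Thus the real adversary makes at least $\log N$ right guesses with probability bounded away from zero. In a simulation, the expected number of right guesses is at most $1$, so this probability is at most $1/\log N$. This contradicts privacy.

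*Part 2.* The adversary sees $G$ and picks a uniform user $v$. If $v$ has at most $\tau N$ neighbors, it corrupts them all and guesses $\mathbf x_v$. Comparing the real and simulated success probabilities gives
$$\mathbb P[\deg(v)\le\tau N]-\delta\le\frac1N+\delta.$$
Hence $\mathbb E|G|=\frac N2\,\mathbb E[\deg(v)]\ge(1-2\delta-1/N)\,\tau N^2/2$. ∎

### C. Proof of Theorem 3

**Lemma 6.** *If $|F|\le L/(2R)$, then $|\Gamma(F)|\le|F|/2$. If $|A|\le L$, then $|K_0(A)|\le(2R+1)L$.*

*Proof.* Let $f_v$ count the positions with tail $v$ and head in $F$. The singular value bound gives
$$\sum_v\big(f_v-s|F|/L\big)^2\le4s|F|.$$
Since $s|F|/L\le a/2$, each $v\in\Gamma(F)$ contributes at least $a^2/4$. Hence $|\Gamma(F)|\le16s|F|/a^2=|F|/2$.

For the second claim, $|\Phi(A)|\le L/a$. Downward induction in (2) gives $|F_t(A)|\le2L/a\le L/(2R)$. So $|K_0(A)|\le L+2sL/a=(2R+1)L$. ∎

The sets in (2) grow with $A$. Directly from (2), for $t\in[R]$,
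$$v\notin F_t(A)\ \Longrightarrow\ \text{at most $2a$ positions with tail $v$ lie in }K_t(A). \tag{8}$$

Let $B(h)$ be the set of committees that are captured or dead in history $h$. A dead committee has at least $(1-\tau-\epsilon)n>(p+\epsilon)n$ seats held by dropped users. Applying Lemma 1 to the colluders and to the dropped users gives, for every history,
$$|B(h)|\le\frac{4N}{\epsilon^2n}\le\frac{L}{s+1}. \tag{9}$$

**(Robustness guarantee)** By the cancellation shown in Appendix A, it suffices to prove that retrieval always succeeds. Let $\Lambda_t$ be the set of $v\in\mathrm{head}(D_{t-1})\setminus F_t(B_0)$ for which the server fails to decode at layer $t$.

Take $v\in\Lambda_t$. More than $3a$ positions $e$ with tail $v$ have $\mathbf z_{t,e}$ unknown to the server. All of them were asked for, so they lie in $D_t$. In particular $\Lambda_R\subseteq\Phi(D_R)$. The committees in $D_R$ are dead, so (9) gives $|\Lambda_R|\le L/a$.

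Now let $t<R$. By (8), more than $a$ of these unknown positions lie outside $K_t(B_0)$. Each such $e$ satisfies
$$e\notin B_0,\qquad \mathrm{head}(e)\in\mathrm{head}(D_t)\setminus F_{t+1}(B_0).$$
Committee $e$ was present in every deposit round, so decoding $\mathrm{head}(e)$ at layer $t+1$ would have revealed $\mathbf z_{t,e}$. Hence $\mathrm{head}(e)\in\Lambda_{t+1}$. This proves $\Lambda_t\subseteq\Gamma(\Lambda_{t+1})$.

By Lemma 6, $|\Lambda_1|\le2^{1-R}L/a<1$, so $\Lambda_1$ is empty. A requested relay $j\notin D_0$ is recovered directly. A relay $j\in D_0$ was accepted, so $j\notin B_0$ and $\mathrm{head}(j)\notin F_1(B_0)$. Its record is therefore obtained by decoding at layer $1$. The argument holds for every schedule of dropouts.

**(Privacy guarantee)** By Lemma 4, it suffices to show that the layered escrow is confining. Fix $h$ and put
$$A=B(h)\cup\{e:\mathrm{tail}(e)\in\mathrm{head}(B(h))\}.$$
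By (9), $|A|\le L$. Write $K_t=K_t(A)$. Let $X(h)$ consist of the colluders, the dropped users and the relays in $K_0$. This set grows with $h$. Once acceptance is decided, $B_0\subseteq A$, so $X(h)$ contains every unaccepted relay. Lemma 6 gives $|K_0|=O(N/\log N)$, and (E1) follows.

For (E2), let $O_t$ consist of the following data from deposit round $t$:

- the colluders' coins and all messages sent by or to colluders;
- all messages sent to the seats of committees in $K_t$;
- for $t=0$, all messages sent by relays in $X(h)$.

These data determine all of the adversary's escrow observations. This is clear for the deposit. Retrieval replies at layer $0$ concern dropped relays, so they are part of $O_0$. At a layer $t\ge1$, the committees in $D_{t-1}$ are already dead when $Q_t$ is asked. Hence $Q_t\subseteq A\subseteq K_t$, and the replies are functions of $O_t$.

For a relay outside $X(h)$, the data $O_0$ contain at most $\theta_0$ Shamir shares. So the distribution of $O_0$ depends only on the records in $X(h)$.

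For $t\ge1$, condition on all earlier deposit rounds. The seats then act independently, and there are two cases.

- If a seat is held by a colluder or belongs to a committee in $K_{t-1}$, its share is determined by $O_{t-1}$. So is the distribution of everything it sends.
- Otherwise, its committee $e$ has $\mathrm{head}(e)\notin F_t(A)$. By (8), at most $2a$ of its pieces go to committees in $K_t$, and these pieces are jointly uniform. Each other piece goes to a committee that is not captured. So $O_t$ contains at most $\theta_0$ shares of that piece, and these are uniform and independent of the rest. The seat's contribution to $O_t$ thus has a distribution that does not depend on its share.

The conditional distribution of $O_t$ therefore depends only on $O_{t-1}$. By induction, the joint distribution of the $O_t$ depends only on the records in $X(h)$. This is (E2).

**(Aggregation overhead)** The length $\ell_t$ of a value in layer $t$ satisfies $\ell_0=\ell$ and
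$$\ell_t=\Big\lceil\frac{s\ell_{t-1}}{s-5a}\Big\rceil\le\frac{\ell_{t-1}}{1-5/R}+1.$$
Hence $\ell_t=O(\ell+R)=O(\ell)$ for all $t\le R$.

In each deposit round, at most $2Nn$ seats each send $sn$ shares. The deposit thus costs $O(NRn^2s\ell)=O(N\ell\log^{11}N)$ symbols. Retrieval asks for each share at most once and costs less. Encoding and decoding add a factor polynomial in $n$ and $s$. Both phases take $O(R)$ rounds, and the other steps are bounded as in Appendix A. The overhead is therefore $Nd\log^{O(1)}N$. ∎
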